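\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}[1]{{#1}^\mathsf{T}}
\newcommand{\Ot}{{O_\text{T}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\sref}[1]{\S\ref{#1}}

\title{Identifying a binary memoryless channel from unpaired data:\\
a short proof for biased, correlated, stationary Markov priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main identifiability result of \citet{mariooryad}: if a stationary binary Markov chain is biased and has a full-rank bigram matrix, then every binary memoryless channel applied to it is determined by the input and output marginals. The proof takes a single cube root. The channel multiplies the third central moment of three consecutive symbols by the cube of its determinant, and the two hypotheses say exactly that this moment is non-zero at the input. The moment identity is known from work on latent tree models. Applying it directly removes the quadratic system, the choice between two solutions and the separate degenerate case of earlier arguments. We also show that the companion claim about substitution ciphers is false as stated, and prove it under the additional hypothesis that no left singular vector of the bigram matrix sums to zero.
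\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
Text and speech are much easier to collect separately than in transcribed pairs, and a similar imbalance arises in translation and decipherment. It is therefore useful to know when the distributions of two sequences, each observed alone, determine how one is generated from the other.

\citet{mariooryad} study this question for a stationary Markovian prior followed by a memoryless decoder. Their main identifiability result concerns binary alphabets: if the prior has a full-rank bigram matrix and its two symbols are not equally likely, then the marginals determine the decoder, whatever that decoder is. Their argument solves a quadratic system for the decoders matching the output bigrams, substitutes both solutions into the trigram distribution to find a condition separating them, and then specializes this condition to Markovian priors. The three calculations are left to the reader. One may instead use the literature on hidden Markov models (\sref{sec:related}), recovering all parameters up to a relabeling of the hidden symbols and then choosing a labeling. That route needs a separate argument for decoders which ignore their input.

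Both routes create a two-fold ambiguity and then resolve it. We show that the ambiguity need not arise. Once the output mean is fixed, a binary decoder has one free parameter $d$. Bigrams measure $d^2$, which loses the sign. A centered trigram moment measures $d^3$, which loses nothing, so the bigram stage can be dropped.

This paper provides:
\begin{itemize}
  \item A self-contained proof of the binary result at full strength, including its version for non-Markovian priors, with a formula for the decoder, in \sref{sec:cube}.
  \item A necessary and sufficient condition for identifiability of memoryless decoders under any stationary binary prior, by the same argument, in \sref{sec:general}.
  \item A counterexample to the substitution cipher claim of \citet{mariooryad}, and a repaired statement with an extra hypothesis, in \sref{sec:cipher}.
\end{itemize}

\section{MODEL}
\label{sec:model}
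This section fixes the setting, in the notation of \citet{mariooryad}. The sequences $x = [x_t]$ and $y = [y_t]$ are indexed from $0$ and have a common length, which is at least three and may be infinite. The \emph{prior} $p(x)$ is a stationary distribution over a finite alphabet, with
\[
  b_i = p(x_t = i) > 0, \qquad B_{ij} = p(x_t = i,\, x_{t+1} = j).
\]
Thus $B \ones = \tr{B} \ones = b$, where $\ones$ is the all-ones vector. We say explicitly whenever we assume that the prior is Markovian.

The \emph{decoder} is always memoryless. This means that the $y_t$ are independent given $x$, with $p(y_t = q \mid x) = O_{x_t q}$ for a fixed stochastic matrix $O$. We write $c_q = p(y_t = q)$. The bigram matrix of $y$ is $\tr{O} B O$.

When both alphabets are $\{0, 1\}$ we treat the symbols as numbers, so that $\E x_t = b_1$ and $\E y_t = c_1$, and we write
\[
  O = \begin{bmatrix} \eta & 1 - \eta \\ \zeta & 1 - \zeta \end{bmatrix},
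  \qquad d = \det O = \eta - \zeta .
\]

\section{IDENTIFIABILITY}
\label{sec:ident}
We now ask when the two marginals determine the joint distribution. The marginal of $x$ is the prior itself, so only the decoder is in question. For a given prior, we call the model \emph{identifiable given no paired data} if any two decoders with the same marginal $p(y)$ have the same joint $p(x, y)$. Since every $b_i$ is positive, having the same joint means having the same $O$.

\subsection{Binary alphabets}
\label{sec:cube}
\citet{mariooryad} point out two ways for a Markovian prior to fail. If $B$ has rank one then $B = b \tr{b}$, the symbols are independent over time, and $p(y)$ reveals only $c$. If $b_0 = \half$ then $B_{00} = B_{11}$ and $B_{01} = B_{10}$, so flipping every bit preserves the prior and exchanging the rows of $O$ preserves $p(y)$. Their result is that there is no other failure. To state it, define
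\[
  \kappa = \E \prod_{t=0}^{2} (x_t - b_1),
  \qquad
  m = \E \prod_{t=0}^{2} (y_t - c_1).
\]
Each of these numbers depends on only one of the two marginals.

\begin{theorem}
\label{thm:main}
Consider a stationary binary prior with $b_0, b_1 > 0$. If $\kappa \neq 0$ then the model is identifiable given no paired data, and every binary memoryless decoder satisfies
\begin{equation}
  \label{eq:recover}
  d = \sqrt[3]{m / \kappa}, \qquad \eta = c_0 + b_1 d, \qquad \zeta = c_0 - b_0 d .
\end{equation}
If the prior is Markovian, then $\kappa \neq 0$ exactly when $B$ is full rank and $b_0 \neq \half$.
\end{theorem}

\begin{proof}
The conditional mean of $y_t$ given $x$ is an affine function of the bit $x_t$, with slope $d$ and average $c_1$. Hence
\begin{equation}
  \label{eq:slope}
  \E[\, y_t - c_1 \mid x \,] = d \, (x_t - b_1).
\end{equation}
The $y_t$ are independent given $x$, so multiplying over $t = 0, 1, 2$ and averaging over $x$ gives
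\begin{equation}
  \label{eq:cube}
  m = d^3 \kappa .
\end{equation}
Real cube roots are unique, so this determines $d$ when $\kappa \neq 0$. Putting $x_t = 0$ and $x_t = 1$ in (\ref{eq:slope}) then gives $\eta$ and $\zeta$.

Now let the prior be Markovian. Adjacent symbols have covariance $\delta = B_{11} - b_1^2 = \det B$. So for $t \in \{0, 2\}$ we have $\E[(x_t - b_1) x_1] = \delta$ and $\E[(x_t - b_1)(1 - x_1)] = -\delta$. In other words, $x_t - b_1$ has conditional mean $\delta / b_1$ given $x_1 = 1$, and $-\delta / b_0$ given $x_1 = 0$. Since $x_0$ and $x_2$ are independent given $x_1$,
\begin{equation}
  \label{eq:kappa}
  \kappa
  = b_1 (1 - b_1) \frac{\delta^2}{b_1^2} + b_0 (0 - b_1) \frac{\delta^2}{b_0^2}
  = (\det B)^2 \left( \frac{b_0}{b_1} - \frac{b_1}{b_0} \right).
\end{equation}
This is non-zero exactly when $\det B \neq 0$ and $b_0 \neq b_1$.
\end{proof}

The proof divides only by quantities belonging to the prior. It therefore covers $\eta = \zeta$ and decoders with zero entries without special treatment. The chain need not be irreducible or aperiodic. The sufficient condition that \citet{mariooryad} give for general priors is precisely $\kappa \neq 0$, because their vector $b^\perp = [-b_1, b_0]$ lists the two values of $x_t - b_1$.

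\subsection{A numerical example}
\label{sec:example}
Take the Markovian prior and the two decoders
\[
  B = \frac{1}{6} \begin{bmatrix} 3 & 1 \\ 1 & 1 \end{bmatrix},
  \qquad
  O_+ = \frac{1}{6} \begin{bmatrix} 4 & 2 \\ 1 & 5 \end{bmatrix},
  \qquad
  O_- = \frac{1}{6} \begin{bmatrix} 2 & 4 \\ 5 & 1 \end{bmatrix}.
\]
Here $b_0 = \tfrac{2}{3}$ and $\det B = \tfrac{1}{18}$, so $\kappa = \tfrac{1}{216}$. Both decoders have $c_1 = \half$, and their slopes are $d = \pm\half$. By (\ref{eq:slope}), the covariance of two distinct outputs depends on the decoder only through $d^2$. So $O_+$ and $O_-$ give the same distribution to every pair $(y_s, y_t)$, and any proof of the theorem must look at three or more positions jointly. The third moments are $m = \pm\tfrac{1}{1728}$, and the formula $d = 6 \sqrt[3]{m}$ returns the correct slope in each case.

\subsection{General priors and outputs}
\label{sec:general}
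The output alphabet need not be binary, or even discrete. For any measurable set $F$ of output values, replacing $y_t$ by the indicator of $y_t \in F$ gives a binary memoryless decoder. When $\kappa \neq 0$, (\ref{eq:recover}) therefore recovers $p(y_t \in F \mid x_t = i)$ for every $F$.

We may also replace three by any odd number, and this turns the sufficient condition into an exact one. For a finite set $A$ of positions, let $\kappa_A = \E \prod_{t \in A} (x_t - b_1)$.

\begin{proposition}
\label{prop:odd}
For a stationary binary prior with $b_0, b_1 > 0$ and binary memoryless decoders, the model is identifiable given no paired data if and only if $\kappa_A \neq 0$ for some set $A$ of odd size.
\end{proposition}

We prove this in \sref{sec:details}. There we also give a non-Markovian prior for which $B$ is full rank and $b_0 \neq \half$ but identifiability fails.

\subsection{Substitution ciphers}
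\label{sec:cipher}
For an alphabet of any size $n$, \citet{mariooryad} also state that a permutation decoder is identifiable whenever $B$ has distinct non-zero singular values. This statement is false. The matrix
\begin{equation}
  \label{eq:symmetric}
  B = \frac{1}{6} \begin{bmatrix} 2 & 1 \\ 1 & 2 \end{bmatrix}
\end{equation}
has singular values $\half$ and $\tfrac{1}{6}$. However $b_0 = \half$, so under the Markovian prior the identity and the swap produce the same ciphertext distribution.

The gap lies in the step that recovers the sign of each singular vector from the sum of its entries, since that sum can be zero. The hypothesis this step needs is that no eigenvector of $B \tr{B}$ sums to zero. This already forces the singular values to be distinct, because an eigenspace of dimension two or more contains a non-zero vector orthogonal to $\ones$.

\begin{proposition}
\label{prop:cipher}
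Let $\Ot$ be a permutation matrix and $C = \tr{\Ot} B \Ot$. If no eigenvector of $B \tr{B}$ sums to zero, then $\Ot$ is the only permutation matrix $O$ with $\tr{O} B O = C$. If in addition $B$ is invertible, then $\Ot$ is the only $n \times n$ stochastic matrix with this property.
\end{proposition}

The proof is in \sref{sec:details}.

\section{RELATED WORK}
\label{sec:related}
The model, and the identifiability statement in Theorem~\ref{thm:main}, are due to \citet{mariooryad}. Other relevant work falls into three groups.

The first and closest group uses central moments to study binary hidden variables \citep{settimi,zwiernik}. Identities (\ref{eq:cube}) and (\ref{eq:kappa}) are not new. For Markovian priors they are instances of the formula for three views of a hidden bit in \citet[equation 2]{zwiernik}, and the product $d^3 \kappa$ appears, in other coordinates, in the trigram expansion of \citet{abraham}. These works treat the hidden distribution as unknown. They therefore combine the third moment with second moments, assume that those are non-zero, and obtain the parameters up to a sign. \citet{critch} derives generic recovery formulas using Gr\"obner bases, and uses the indicator reduction of \sref{sec:general}. Using skewness to identify a slope from noisy measurements is much older \citep{geary}. Our contribution is the observation that, with the prior known, the mean and the third moment alone prove the whole theorem for all decoders at once.

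The second group identifies hidden Markov models with any number of states up to relabeling, through Kruskal's uniqueness theorem for tensor decompositions \citep{allman,gassiat} or through eigendecompositions \citep{anandkumar}. These methods reach larger hidden alphabets than ours, but they impose rank or genericity conditions on the decoder. Whether a known prior then fixes the labeling is a question about the automorphisms of a weighted graph. The first part of Proposition~\ref{prop:cipher} adapts the known fact that controllable, or friendly, graphs have no non-trivial automorphisms \citep{godsil,aflalo}.

The third group develops theory for unsupervised speech recognition \citep{wang,yang}. In particular, \citet{yang} identify a memoryless decoder by linear algebra when the unigram distributions at the different positions form a matrix of full column rank. For a stationary prior that matrix has rank one, so their result and Theorem~\ref{thm:main} cover complementary cases.

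\section{DISCUSSION}
We proved the binary identifiability theorem by computing one moment on each side of the channel. The two factors in (\ref{eq:kappa}) explain the two hypotheses. Unequal symbol probabilities make the hidden bit skewed, and correlation over time lets this skewness show up in three distinct outputs, where the independent noise averages away.

The argument relies on the mean-zero functions of a bit forming a one-dimensional space, and we make no claim about arbitrary noisy decoders on larger input alphabets. Our results also concern exact marginals. They do not address sampling error or the local optima encountered in training.

\appendix
\section{IDENTIFIABILITY: DETAILS}
\label{sec:details}
This appendix proves the two supplementary results of \sref{sec:ident}. Neither is used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:odd}]
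Multiplying (\ref{eq:slope}) over a non-empty finite set $A$ and averaging gives
\begin{equation}
  \label{eq:all}
  \E \prod_{t \in A} (y_t - c_1) = d^{|A|} \kappa_A .
\end{equation}
If $|A|$ is odd and $\kappa_A \neq 0$, this determines $d$, and then (\ref{eq:slope}) determines $O$.

Conversely, suppose that $\kappa_A = 0$ whenever $|A|$ is odd. Consider the two distinct decoders
\[
  (\eta, \zeta) = \left( \frac{1 \pm b_1}{2},\ \frac{1 \mp b_0}{2} \right).
\]
They have $c_1 = \half$ and $d = \pm\half$, so they give the same value to every moment in (\ref{eq:all}). Any function of finitely many bits $y_t$ is a linear combination of the constant $1$ and the products $\prod_{t \in A} (y_t - \half)$. The two decoders therefore have the same marginal $p(y)$.
\end{proof}

For the non-Markovian example, let $s$ be the stationary Markov chain with bigram matrix (\ref{eq:symmetric}). Flipping every bit preserves its distribution, so its centered moments of odd order vanish. Its adjacent symbols have covariance $\tfrac{1}{12}$. Put $x_t = s_t e_t$, where the $e_t$ are fair bits independent of each other and of $s$. Then $x$ is stationary, and it is the output of a memoryless channel of slope $\half$ applied to $s$. By (\ref{eq:all}) for this channel, $x$ has $\kappa_A = 0$ whenever $|A|$ is odd, so the model with $x$ as its prior is not identifiable. Yet $x$ has $b_0 = \tfrac{3}{4}$, and its bigram matrix has determinant $\operatorname{Cov}(x_0, x_1) = \tfrac{1}{4} \cdot \tfrac{1}{12} \neq 0$.

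\begin{proof}[Proof of Proposition~\ref{prop:cipher}]
Let $O$ be a permutation matrix with $\tr{O} B O = C$. The permutation matrix $\Pi = O \tr{\Ot}$ satisfies $\tr{\Pi} B \Pi = B$, so it commutes with $B$ and $\tr{B}$. If $u$ is an eigenvector of $B \tr{B}$, then $\Pi u - u$ lies in the same eigenspace and sums to zero. By hypothesis it is the zero vector. The eigenvectors of the symmetric matrix $B \tr{B}$ span $\mathbb{R}^n$, so $\Pi = I$ and $O = \Ot$.

Now let $B$ be invertible and let $O$ be any $n \times n$ stochastic matrix with $\tr{O} B O = C$. Taking determinants gives $|\det O| = 1$. By Hadamard's inequality, $|\det O|$ is at most the product of the Euclidean norms of the rows of $O$. A probability vector has norm at most $1$, with equality only for a standard basis vector. So the rows of $O$ are standard basis vectors, and they are distinct because $\det O \neq 0$. Thus $O$ is a permutation matrix, and the first part applies.
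\end{proof}

\end{document}
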